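# A Near-Optimal Weighting Function for the Stopband of the Savitzky-Golay Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting the residuals of the Savitzky-Golay filter improves its stopband. This paper determines how far the improvement can go. Given any FIR filter of odd length $q$ that preserves polynomials of degree $2p$, positive weights are constructed for which the Savitzky-Golay filter of the same length and degree has at least the same attenuation, less $O(\log q)$ decibels. One set of weights does this for all stopbands $[\Omega,\pi]$ of width at least $1/q$, and the implied constant is absolute. For any one such stopband the best attenuation is found in closed form, up to a logarithmic error. At a fixed degree and band edge it grows linearly with $q$, whereas constant, triangular and quadratic weights give only $O(\log q)$ decibels.

## 1 Introduction

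The filter of Savitzky and Golay [1] replaces each measurement by the midpoint value of a local least-squares polynomial. Its weak point is the stopband [2]. Turton [3] improved the stopband by giving the residuals triangular weights. Oxby [4] showed that quadratic weights minimize the variance of the first difference of the output noise, a criterion also used in actuarial smoothing [5]. Schmid, Rath and Diebold [6] proposed two remedies: window-shaped weights, and modified sinc kernels that dispense with the fit. Kennedy [7], who describes the usual weights as heuristic, replaced them with a full matrix derived from a colored-noise model. Filters with a flat passband and an equiripple stopband can also be designed directly by numerical optimization [8].

These papers leave open whether it is necessary to go beyond weighted fitting. Weighted fitting is a real restriction. The coefficients of a Savitzky-Golay (S-G) filter of degree $2p$ with positive weights change sign at most $2p$ times, however long the filter is.

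This paper shows that, at equal length and degree, the restriction costs only a logarithmic number of decibels in any stopband $[\Omega,\pi]$ of width at least $1/q$. The weights come from two least-squares problems for a colored-noise version of Oxby's smoothness measure, followed by a Hilbert transform. The best attenuation is then evaluated up to a logarithmic error. For unrestricted filters of degree zero the exact optimum is due to Dolph [9]. The extension to unrestricted filters of higher degree uses standard methods from the theory of incomplete polynomials [10]. The main contribution is the proof that weighted fitting keeps pace with these filters.

## 2 The Weighted S-G Filter and Its Stopband

Let $q=2m+1$ and $0\le p<m$. Vectors are indexed by $k=-m,\dots,m$ and padded with zeroes. The frequency response of a vector $v$ is $\hat v(\theta)=\sum_k v_ke^{-ik\theta}$. A real filter $c$ *preserves degree $2p$* if $\sum_k c_kP(k)=P(0)$ for every real polynomial $P$ of degree at most $2p$. The letter $P$ will always denote such a polynomial. The stopband level of $c$ is
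$$\delta(c,\Omega)=\max_{\Omega\le\theta\le\pi}|\hat c(\theta)|.$$

For positive symmetric weights $w$, put $\|P\|_w^2=\sum_k w_kP(k)^2$. Let $K$ be the polynomial of degree at most $2p$ with $\sum_k w_kK(k)P(k)=P(0)$ for all $P$. The weighted S-G filter $c^w$ then satisfies
$$c^w_k=w_kK(k),\qquad \|K\|_w=\sup_{P\ne0}\frac{|P(0)|}{\|P\|_w}\le w_0^{-1/2}.\tag{2.1}$$
A fit of degree $2p+1$ gives the same filter. Below, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1.** *For every filter $c$ of length $q$ that preserves degree $2p$, there are positive symmetric weights $w$ on the same window such that*
$$\delta(c^w,\Omega)\le q^C\,\delta(c,\Omega)\qquad\text{for all }0\le\Omega\le\pi-1/q.$$

Let $\delta_{\rm FIR}$ be the infimum of $\delta(c,\Omega)$ over all such filters $c$, and let $\delta_{\rm SG}$ be the infimum over the filters $c^w$. Put $\sigma=\sin(\Omega/2)$ and
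$$A_0=2m\operatorname{artanh}\sigma,\qquad A=\sup_{0\le s<1}\big[2m\operatorname{artanh}(\sigma s)-2p\operatorname{artanh}s\big].\tag{2.2}$$
Then $A=A_0$ if $p=0$, and $A=0$ if $p\ge m\sigma$. In the remaining cases the supremum is attained at
$$s^2=\frac{m\sigma-p}{\sigma(m-p\sigma)}.$$

**Theorem 2.** *For $0\le p<m$ and $0<\Omega\le\pi-1/q$,*
$$\frac{e^{-A}}{1+A_0}\le\delta_{\rm FIR}\le\delta_{\rm SG}\le(2+A_0)^C\,e^{-A}.$$

The notation $X\lesssim Y$ will mean $X\le q^CY$. Since $q\ge3$, it also absorbs absolute constants.

The proofs use the classical Markov and Bernstein inequalities for derivatives [11], together with the Bernstein-Walsh inequality [10]. The last states that a polynomial $F$ of degree $n$ satisfies $|F(z)|\le e^{nG(z)}\max_I|F|$, where $G$ is the Green function of the complement of $I$ with pole at infinity. If $I$ is a segment or a short circular arc of length $|I|$, then
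$$G(z)=O\Big(\sqrt{\operatorname{dist}(z,I)/|I|}\Big).\tag{2.3}$$

Suppose that $F$ is a Laurent polynomial with exponents in $[-2q,2q]$, and that $I$ is an arc of the unit circle of length at least $q^{-2}$. Equation 2.3, applied to subarcs of length $q^{-2}$, gives $|F|\le C\max_I|F|$ within distance $q^{-4}$ of $I$. This has three consequences.

**(a)** By Cauchy's estimate, $\max_I|F'|\lesssim\max_I|F|$.

**(b)** Hence $|F|\ge\frac12\max_I|F|$ on a subarc of length at least $q^{-C}$. In particular $\max_I|F|^2\lesssim\int_I|F|^2$. Also, for a large enough $C$, deleting an arc of length $q^{-C}$ from $I$ at most halves the maximum.

**(c)** If $F(z_1)=0$ and $|z_1|=1$, then $\max_I|F/(z-z_1)|\lesssim\max_I|F|$. This follows by applying (b) to the quotient.

## 3 The Weighting Function for a Given Mask

A *mask* is a positive, even, $2\pi$-periodic Lipschitz function $M$ that is nonincreasing on $[0,\pi]$ and constant on each of $[0,1/q]$ and $[\pi-1/q,\pi]$. A function $F$ on the circle *obeys the mask* if $|F|\lesssim M$ everywhere. Equivalently,
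$$\max_{\alpha\le\theta\le2\pi-\alpha}|F|\lesssim M(\alpha)\qquad(0\le\alpha\le\pi-1/q).\tag{3.1}$$
The operations in (a) and (c) therefore preserve this property. When $F=\hat v$ it suffices to check $\alpha\ge1/q$. Indeed, Bernstein's inequality $|\hat v'|\le m\max|\hat v|$ shows that deleting $(-1/q,1/q)$ at most halves the maximum.

Let $\mathcal V$ be the space of real vectors $v$ with $\sum_kv_kP(k)=0$ for all $P$. Equivalently, $\hat v$ has a zero of order at least $2p+1$ at $0$. It is given the inner product
$$\langle u,v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\hat u\,\overline{\hat v}\,f\,d\theta,\qquad f(\theta)=\frac{1-\cos\theta}{M(\theta)^2}.\tag{3.2}$$
For $M=1$, the squared norm $\|v\|^2$ is the smoothing parameter of [4]. Since $f$ increases on $[0,\pi]$, (b) and Equation 3.1 show that
$$\|v\|\lesssim1\quad\text{if and only if}\quad\hat v\text{ obeys the mask}.\tag{3.3}$$
This also holds for complex vectors.

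Let $\mathcal V^\circ\subset\mathcal V$ be the subspace where $v_{-m}=v_m=0$. It has codimension two, because the stencil of the $(2p+1)$th difference has at most $2m$ entries and can be placed at either end of the window. By reflection symmetry, its orthogonal complement in $\mathcal V$ has an orthonormal basis consisting of an even vector $g$ and an odd vector $h$. Up to scale, these are the vectors of least norm in $\mathcal V$ with end values $(1,1)$ and $(-1,1)$.

For real $x$, define the analytic signal
$$a_x(v)=\frac1\pi\int_0^\pi\hat v(\theta)e^{ix\theta}\,d\theta .$$
At an integer $k$, a real vector has $a_k(v)=v_k+i\tilde v_k$, where $\tilde v$ is the discrete Hilbert transform
$$\tilde v_k=\frac2\pi\sum_{k-l\ \rm odd}\frac{v_l}{k-l}.$$
The weighting function is
$$w_k=g_k\tilde h_k-h_k\tilde g_k.\tag{3.4}$$
It is even in $k$. It will now be shown that it is positive once the sign of $h$ is chosen correctly. The first step is a discrete dilation identity in the manner of Pohozaev; see [12] for the fractional Laplacian.

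**Lemma 1.** *Let $|x|\le m$, $\lambda\in\mathbb C$ and $\ell(v)=\operatorname{Re}\big(\bar\lambda a_x(v)\big)$. The norm of $\ell$ on $\mathcal V$ satisfies*
$$\|\ell\|^2\le q^2\big(\ell(g)^2+\ell(h)^2\big).$$

*Proof.* The vector representing $\ell$ is $u+e$, where $u\in\mathcal V^\circ$ and $e=\ell(g)g+\ell(h)h$. Put
$$(Du)_k=\tfrac12(x-k)(u_{k+1}-u_{k-1}),\qquad U(\theta)=e^{ix\theta}\hat u(\theta).$$
The vector $Du$ is supported in the window, and comparing coefficients gives
$$e^{ix\theta}\widehat{Du}(\theta)=(U\sin\theta)'.$$
It follows that $Du\in\mathcal V$ and $a_x(Du)=0$.

Because $M$ is nonincreasing, $f'\sin\theta\ge(1+\cos\theta)f$ almost everywhere on $[0,\pi]$. Integration by parts then gives
$$\langle Du,u\rangle=\frac1{2\pi}\int_0^\pi(f\cos\theta-f'\sin\theta)|U|^2\,d\theta\le-\tfrac12\|u\|^2.$$
Since $\langle Du,u+e\rangle=\ell(Du)=0$, this yields $\frac12\|u\|^2\le\langle Du,e\rangle$.

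The vector $d_k=\frac12(m-x)u_{k-1}+\frac12(m+x)u_{k+1}$ lies in $\mathcal V$ and has the same end values as $Du$. Shifts preserve the norm, so $\|d\|\le m\|u\|$. Therefore
$$\langle Du,e\rangle=\langle d,e\rangle\le m\|u\|\|e\|.$$
Thus $\|u\|\le2m\|e\|$, and $\|\ell\|^2\le(4m^2+1)\|e\|^2$. ∎

Now consider the continuous function $W(x)=\operatorname{Im}\big(\overline{a_x(g)}\,a_x(h)\big)$, for which $W(k)=w_k$. Suppose that $W(x)=0$ for some $|x|\le m$. Then some $\lambda\ne0$ gives $\ell(g)=\ell(h)=0$. By Lemma 1, all the values $a_x(v)$ with $v\in\mathcal V$ lie on one line through the origin.

To contradict this, take $\hat b=\sin^{2m}(\theta/2)$ and $b^*_k=kb_k$. Both vectors lie in $\mathcal V$. Integration by parts gives $a_x(b^*)=ie^{i\pi x}/\pi+xa_x(b)$. By Cauchy's beta integral,
$$\operatorname{Im}\big(\overline{a_x(b)}\,a_x(b^*)\big)=\frac1{\pi^2}\int_0^\pi\cos^{2m}\frac t2\,\cos xt\,dt=\frac{(2m)!}{\pi4^m\,\Gamma(m+1+x)\Gamma(m+1-x)}>0.$$
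So $W$ has no zero on $[-m,m]$. After replacing $h$ by $-h$ if necessary, all the weights are positive.

## 4 The Size of the Weights

The stopband estimate requires a quantitative form of positivity. It must hold even where $g$ and $h$ are exponentially smaller than their largest entries.

**Lemma 2.** *For $|k|\le m$,*
$$g_k^2+h_k^2\lesssim w_k,\qquad \max|\hat g|^2+\max|\hat h|^2\lesssim w_0.$$

*Proof.* By symmetry, assume $k\ge0$. Let $v$ be $g$ or $h$. Put $\tau=|v_k|$ if $k>0$, and $\tau=\max|\hat v|\ge|v_0|$ if $k=0$. It suffices to show that $w_k\gtrsim\tau^2$ when $\tau>0$. A test vector will be built by integrating along a path on which a given analytic function is not small, a device familiar from Carleson's work on the corona problem [13].

Write $z=e^{i\theta}$, $\theta=t+iy$ and $j=m-k$. Functions of $z$ are also regarded as functions of $\theta$. The Laurent polynomial $R=z^k\hat v$ has constant term $v_k$. The polynomial $z^jR$ has degree $2m$ and does not vanish at $0$.

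*Step 1: the zeros of $R$.* All the zeros lie on the unit circle, by the usual argument for paraorthogonal polynomials. Either $\hat v$ or $i\hat v$ is real on the circle, so a zero $\zeta$ off the circle would be accompanied by $1/\bar\zeta$. Then $\hat v/[(z-\zeta)(z^{-1}-\bar\zeta)]$ would be the response of a vector in $\mathcal V^\circ+i\mathcal V^\circ$ whose inner product with $v$ is positive. This contradicts $v\perp\mathcal V^\circ$. Hence there are real numbers $t_r$ with
$$|R|=\text{const}\cdot e^{-ky}\prod_{r=1}^{2m}\Big|\sin\frac{t+iy-t_r}2\Big|.\tag{4.1}$$
Each factor in the product increases with $|y|$. For $y\ge1/q$, the gradient of $\log|R|$ is $O(q^2)$.

*Step 2: a path on which $R$ is large.* It will be shown that there is a real $t_0$ with $|R(t_0)|\gtrsim\tau$, together with a path in $y\ge1/q$ from $t_0+i/q$ to $y=+\infty$ on which $|R|\gtrsim\tau$. The path consists of finitely many horizontal and vertical segments of total length $\lesssim1$, followed by a vertical ray.

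If $k=0$, take the vertical ray above a point where $|\hat v|$ is greatest.

Suppose that $k>0$. For $y\ge q$, the product in
$$R=v_mz^{-j}\prod_r(1-ze^{-it_r})$$
has modulus between $1/2$ and $2$. The mean of $R$ on the line $y=q$ is $v_k$, so $|R|\ge\tau/4$ throughout $y\ge q$.

Divide the cylinder $0\le y\le q$, $t\bmod2\pi$, into closed cells. Use vertical lines spaced $2\pi/q^2$ apart, the line $y=0$, and horizontal lines spaced $q^{-2}$ apart from $y=1/q$ to $y=q$. The total length $\Lambda$ of these lines satisfies $4<\Lambda\lesssim1$. Mark a cell if $|R|\ge\tau/\Lambda$ somewhere on it. The whole top row is marked. Let $\mathcal U$ be the union of the cells joined to the top row by chains of marked cells with common sides.

By Cauchy's theorem, $\int_{\partial\mathcal U}R\,d\theta=0$. The top edge contributes $2\pi\tau$ in modulus, so $|R|>\tau/\Lambda$ somewhere on the rest of the boundary. Every side of that part of the boundary lies either on $y=0$ or in an unmarked cell. The point found is therefore a real point $t_0$.

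Take a chain of marked cells from $t_0$ to the top row, and replace each cell of the bottom row by its upper side. The resulting set is connected. By Equation 4.1 and the gradient bound, $|R|\gtrsim\tau$ everywhere on it. This gives the path.

*Step 3: a path from $0$ to $\infty$.* The polynomial $z^jR/(z-1)^{2p+1}$ has positive degree. Let $z_1$ be one of its zeros, and put
$$S=R\,\frac{z^2-1}{z-z_1},\qquad Q=z^jS.$$
The polynomial $Q$ has degree $q$, and all its zeros are on the circle. It vanishes at $-1$, and to order at least $2p+2$ at $1$. By Equation 3.3, (c) and (a), both $S$ and $S'$ obey the mask.

Two applications of (c) give a point $t_*\in[t_0,t_0+q^{-2}]$ with $|S(t_*)|\gtrsim\tau$. Extend the path of Step 2 horizontally to $t_*+i/q$, and then vertically down to $y=-\infty$.

On the part with $y\ge1/q$, one has $|S|\gtrsim|R|\gtrsim\tau$. On the downward ray, factor $S$ as in Equation 4.1 and use $|\sin(a+ib)|\ge|\sin a|\cosh b$ to obtain
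$$|S(t_*+iy)|\ge|S(t_*)|\,e^{-(k+1/2)y}\cosh^q(y/2).$$
After loops are removed, the image of the path in the $z$-plane is a simple arc $\gamma$ from $0$ to $\infty$. It has length $\lesssim1$ in the unit disc, it is radial for $|z|>e^{-1/q}$, and
$$|S(\zeta)|\gtrsim\tau(1+|\zeta|)\qquad(\zeta\in\gamma).\tag{4.2}$$

*Step 4: the test vector.* Choose a branch of $\log z$ on $\mathbb C\setminus\gamma$. Let $\Pi$ be the polynomial of degree at most $2m$ that interpolates $z^j\log z$ at the zeros of $Q$, counted with multiplicity. Hermite's formula states that
$$z^j\log z-\Pi(z)=\frac{Q(z)}{2\pi i}\oint\frac{\zeta^j\log\zeta}{Q(\zeta)(\zeta-z)}\,d\zeta,$$
where the contour lies in $\mathbb C\setminus\gamma$ and surrounds $z$ and the zeros of $Q$. Move the contour onto the two sides of $\gamma$. There is no contribution from $0$ or $\infty$, because $Q(0)\ne0$ and $0\le j<q$. Thus
$$X(z):=\log z-z^{-j}\Pi(z)=\pm S(z)\int_\gamma\frac{d\zeta}{S(\zeta)(\zeta-z)}.\tag{4.3}$$

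The function $Y=zX'(z)=1-z(z^{-j}\Pi)'$ is a Laurent polynomial with exponents between $k-m$ and $k+m$. Its constant term is $1$, and it vanishes to order at least $2p+1$ at $z=1$. Hence $Y=z^k\hat u$ for some $u\in\mathcal V+i\mathcal V$ with $u_k=1$.

Delete from the circle an arc of length $q^{-C}$ centered at $e^{it_*}$, as permitted by (b). On the rest of the circle, Equation 4.2 shows that the integral in Equation 4.3 and its derivative are $\lesssim1/\tau$. So $|Y|\lesssim M/\tau$ there. By (b) and Equation 3.1, $\tau Y$ obeys the mask. Therefore $\|u\|\lesssim1/\tau$.

Let $n_+$ and $n_-$ be the integrals of $Y\,d\theta/2\pi$ over $[0,\pi]$ and $[-\pi,0]$. Then $n_++n_-=1$ and $\tilde u_k=-i(n_+-n_-)$. Interpolation at $\pm1$ gives
$$n_+=\frac{i\pi-\log(-1)+\log1}{2\pi i},$$
which is an integer for every branch of the logarithm. So $\tilde u_k$ is an odd multiple of $i$.

Take $x=k$ and $\lambda=\lambda_1+i\lambda_2$ in Lemma 1. Extend $\ell$ linearly to complex vectors, which does not change its norm. Then
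$$|\ell(u)|=|\lambda_1+\lambda_2\tilde u_k|\ge|\lambda|,$$
so $\|\ell\|\gtrsim\tau|\lambda|$ for every $\lambda$. By Lemma 1, both singular values of
$$\begin{pmatrix}g_k&\tilde g_k\\ h_k&\tilde h_k\end{pmatrix}$$
are $\gtrsim\tau$. The determinant of this matrix is $w_k$. ∎

Two consequences will be needed:
$$w_k\lesssim w_0,\qquad |v_k|\lesssim\|v\|\sqrt{w_0}\quad(v\in\mathcal V).\tag{4.4}$$
The first follows from $w_k\le|a_k(g)||a_k(h)|\le\max|\hat g|\max|\hat h|$. The second follows from Lemma 1 with $x=k$ and $\lambda=1$.

## 5 The Stopband of the Weighted Filter

It will now be shown that the mask controls the frequency response of $w_kP(k)$. Consider the convolution
$$(F\star G)(\alpha)=\int_0^\alpha F(\alpha-\theta)G(\theta)\,d\theta.$$
Both $\hat g$ and $\hat h$ vanish to order $2p+1$ at $0$. So up to $2p$ derivatives of $\hat g\star\hat h$ can be placed on either factor without boundary terms, and
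$$\big(P(i\partial)\hat g\big)\star\hat h=\big(P(i\partial)\hat h\big)\star\hat g.$$
Since $P(i\partial)\hat g$ is the response of $P(k)g_k$, this says that
$$\sum_kP(k)e^{-ik\alpha}\int_0^\alpha\big(g_k\hat h(\theta)-h_k\hat g(\theta)\big)e^{ik\theta}\,d\theta=0.$$
The same integral taken over $[0,\pi]$ equals $i\pi w_k$. Subtracting gives
$$\sum_kw_kP(k)e^{-ik\alpha}=\frac1{i\pi}\sum_kP(k)e^{-ik\alpha}\int_\alpha^\pi\big(g_k\hat h(\theta)-h_k\hat g(\theta)\big)e^{ik\theta}\,d\theta.\tag{5.1}$$

The integrals on the right involve only frequencies above $\alpha$, where $|\hat g|$ and $|\hat h|$ are $\lesssim M(\alpha)$. By Lemma 2, for $0\le\alpha\le\pi$,
$$\Big|\sum_kw_kP(k)e^{-ik\alpha}\Big|\lesssim M(\alpha)\sum_k|P(k)|\big(|g_k|+|h_k|\big)\lesssim M(\alpha)\|P\|_w.\tag{5.2}$$

*Proof of Theorem 1.* A slightly stronger statement will be proved. There are positive symmetric weights such that, for $0\le\Omega\le\pi-1/q$ and $\Omega\le\theta\le2\pi-\Omega$,
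$$w_0=1,\qquad w_k\lesssim1,\qquad\Big|\sum_kw_kP(k)e^{-ik\theta}\Big|\lesssim\delta(c,\Omega)\,\|P\|_w.\tag{5.3}$$
The theorem follows by taking $P=K$ and using Equation 2.1.

If $|\hat c(\pi)|\ge1/2$, constant weights satisfy Equation 5.3 by the Cauchy-Schwarz inequality.

Otherwise, let $M$ be the mask that equals $\delta(c,\theta)$ on $[1/q,\pi-1/q]$, and define $w$ by Equation 3.4. The vector
$$v_k=\tfrac12k(c_k+c_{-k})$$
lies in $\mathcal V$. Its response $i(\operatorname{Re}\hat c)'$ obeys the mask by (a), so $\|v\|\lesssim1$. Also
$$\tfrac12\le|\hat c(0)-\hat c(\pi)|=2\Big|\sum_{k\ \rm odd}c_k\Big|\le2\sum_k|v_k|.$$
Equation 4.4 now gives $w_0\gtrsim1$. After $w$ is divided by $w_0$, Equations 4.4 and 5.2 give Equation 5.3. The frequencies above $\pi$ follow by complex conjugation. ∎

## 6 The Best Attenuation in a Single Stopband

Put $x=\sin^2(\theta/2)$, so that the stopband becomes $E=[\sigma^2,1]$. Symmetrizing a filter does not increase its stopband level. The symmetric filters that preserve degree $2p$ correspond to the real polynomials $H(x)=1+O(x^{p+1})$ of degree at most $m$.

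The function $t=\sqrt{(\sigma^2-x)/(1-x)}$ maps the complement of $E$ in the Riemann sphere onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\sigma$. The Green functions with these two poles are therefore
$$G_\infty=\log\Big|\frac{1+t}{1-t}\Big|,\qquad G_0=\log\Big|\frac{\sigma+t}{\sigma-t}\Big|.$$
Setting $s=t/\sigma$ shows that $A$ is the supremum of $mG_\infty-pG_0$ on $(0,\sigma^2]$.

*The lower bound.* Let $\delta=\max_E|H|$. The function $H'(x)\sqrt{(x-\sigma^2)(x-1)}$ is analytic off $E$. It vanishes to order at least $p$ at $0$ and is $O(|x|^m)$ at infinity. By Bernstein's inequality, its boundary values on $E$ are at most $m\delta$ in modulus. By the maximum principle it is bounded by $m\delta\exp(mG_\infty-pG_0)$. Hence
$$1-\delta\le\int_0^{\sigma^2}|H'|\,dx\le m\delta e^A\int_0^{\sigma^2}\frac{dx}{\sqrt{(\sigma^2-x)(1-x)}}=\delta A_0e^A.$$
Since $A\ge0$, this proves the lower bound in Theorem 2.

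*The upper bound with a factor $q^C$.* Put $\varphi=(m-1)G_\infty-pG_0$, and let $A_1$ be its supremum on $(0,\sigma^2]$. Because $\Omega\le\pi-1/q$,
$$e^{A-A_1}\le\frac{1+\sigma}{1-\sigma}\lesssim1.$$
If $p\ge(m-1)\sigma$ or $\sigma\le1/q$, then $e^A\lesssim1$, and the identity filter has stopband level $\lesssim e^{-A}$.

In the remaining case, write
$$\varphi(x)=p\log|x|+\int_E\log|x-\xi|\,d\mu(\xi)+\text{const}.\tag{6.1}$$
Here $\mu$ is $m-1$ times the harmonic measure from $\infty$, less $p$ times the harmonic measure from $0$. On the boundary $t=iy$ its density is
$$\frac1\pi\Big(\frac{m-1}{1+y^2}-\frac{p\sigma}{\sigma^2+y^2}\Big)\ge0.$$
Thus $\mu$ is a positive measure of mass $m-1-p$.

Divide $E$ into intervals of unit mass and choose a point $\xi_r$ in each. The counting function of these points differs from the distribution function of $\mu$ by at most one. Integration by parts in Equation 6.1 shows that a suitable positive multiple $F$ of $x^p\prod_r(x-\xi_r)$ satisfies
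$$\log|F(x+iq^{-4})|=\varphi(x+iq^{-4})+O(\log q)\qquad(0\le x\le1).$$
Both $|F|$ and $\varphi$ increase vertically away from the real axis. Both $E$ and $[0,\sigma^2]$ have length at least a constant times $q^{-2}$.

Since $\varphi\le mG_\infty$, Equation 2.3 for $E$ gives $\max_E|F|\lesssim1$. The Bernstein-Walsh inequality for $[0,\sigma^2]$ gives $\max_{[0,\sigma^2]}|F|\gtrsim e^{A_1}\gtrsim e^A$. On that interval $F$ has constant sign, so Markov's inequality gives $\big|\int_0^{\sigma^2}F\big|\gtrsim e^A$. Therefore
$$H(x)=\int_x^{\sigma^2}F\Big/\int_0^{\sigma^2}F$$
defines a filter that preserves degree $2p$ and has stopband level $\lesssim e^{-A}$.

In every case, Equation 5.3 now supplies weights with
$$w_0=1,\qquad w_k\lesssim1,\qquad\Big|\sum_kw_kP(k)e^{-ik\theta}\Big|\lesssim e^{-A}\|P\|_w\quad(\Omega\le\theta\le2\pi-\Omega).\tag{6.2}$$
In particular $\delta_{\rm SG}\le q^Ce^{-A}$.

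*Comparison with the earlier weights.* For fixed $p$ and $\Omega$, Equation 2.2 gives $A/A_0\to1$ as $m\to\infty$. The best stopband level is then exponentially small in $q$.

Now take constant weights, the triangular weights $m+1-|k|$, or the quadratic weights $(m+1)^2-k^2$. The end coefficient $c^w_m$ is a rational function of $m$. It is nonzero, because $xK(x)$ is the orthogonal polynomial of degree $2p+1$ and has its zeros in $(-m,m)$. Equation 2.1 gives $|\widehat{c^w}|\le\sqrt q$, so by Jensen's formula
$$|c^w_m|\le\exp\Big(\frac1\pi\int_0^\pi\log|\widehat{c^w}|\,d\theta\Big)\le\sqrt q\;\delta(c^w,\Omega)^{1-\Omega/\pi}.$$
For fixed $p$ and $\Omega$, these three weightings therefore give only $O(\log q)$ decibels of attenuation.

## 7 The Case of a Long Window

For finely sampled data, $q$ can be very large while $m\Omega$ is moderate. To finish the proof of Theorem 2, the factor $q^C$ must be replaced by $(2+A_0)^C$. This is done by designing the weights on a coarser grid and spreading them with a discrete B-spline.

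Put $N=\lceil m\Omega\rceil+10$. Since $m\Omega\le A_0$, it suffices to show that $\delta_{\rm SG}\le N^Ce^{-A}$. If $m\le N^8$, this was proved in Section 6. If $p\ge m\sigma$, then $A=0$, and letting $w_0\to\infty$ with the other weights fixed gives $\delta_{\rm SG}\le1$. So assume that $m>N^8$ and $p<m\sigma$. The latter implies $2p\le N$.

Put
$$L=\lfloor m/N^4\rfloor,\qquad m_1=N^4-N,\qquad\Omega_1=L\Omega.$$
Then $L\ge N^4$, $\Omega_1\le N^{-3}$ and $0\le m\Omega-m_1\Omega_1\le(N+1)N^{-3}$. Uniformly in $s$,
$$2m\operatorname{artanh}(\sigma s)=m\Omega s+O(m\Omega^3),$$
and the same expansion holds for $(m_1,\Omega_1)$. So replacing $(m,\Omega)$ by $(m_1,\Omega_1)$ changes $A$ by $O(1)$. Also $A\le N+O(1)$.

Let $w$ be the weights of Equation 6.2 for $(m_1,p,\Omega_1)$. The implied factors in that equation are now $N^C$. Let $B$ be the probability vector with response
$$\hat B(\theta)=\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^{2N}.$$
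It is symmetric, unimodal and supported on $|j|\le N(L-1)$. The weights
$$w^*_l=\sum_{Lk+j=l}w_kB_j$$
are supported in $[-m,m]$. They satisfy $\|P\|_{w^*}^2=\sum_jB_j\|P(L\,\cdot+j)\|_w^2$ and
$$\sum_lw^*_lP(l)e^{-il\theta}=\sum_jB_je^{-ij\theta}F(j),\qquad F(j)=\sum_kw_kP(Lk+j)e^{-ikL\theta}.\tag{7.1}$$

It will be shown that this sum is at most $N^Ce^{-A}\|P\|_{w^*}$ in modulus for $\Omega\le\theta\le\pi$. If $L\theta$ is at distance at least $\Omega_1$ from $2\pi\mathbb Z$, this follows from Equation 6.2 and the Cauchy-Schwarz inequality.

Otherwise $\theta=2\pi r/L+\eta$, where $r$ is an integer with $0<r<L$ and $|\eta|<\Omega$. The response $\hat B$ has a zero of order $2N$ at $2\pi r/L$. So the vector $B_je^{-2\pi irj/L}$ annihilates polynomials of degree less than $2N$. Since $F$ has degree at most $N$, the Taylor polynomial of degree $N-1$ can be subtracted from $e^{-ij\eta}$ without changing the sum. The remainder is at most $|j\eta|^N\le N^{-2N}$. The sum is therefore bounded by
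$$N^{-2N}\Big(\sum_kw_k\Big)^{1/2}\|P\|_{w^*}\le N^Ce^{-A}\|P\|_{w^*}.$$

It remains to bound the norm of the polynomial $K$ for the weights $w^*$. Put $J=\lfloor L/2\rfloor$. The variance of $B$ is $N(L^2-1)/6\ge L^2$. By unimodality it is at most $J^2+2(NL)^3B_J$. Hence $B_j\ge1/(3N^3L)$ for $|j|\le J$.

By Markov's inequality on $[-J,J]$, one has $|P|\ge|P(0)|/2$ on a subinterval of length $J/(2N^2)$. This subinterval contains at least $J/(4N^2)$ integers. Since $w_0=1$,
$$P(0)^2\le CN^5\sum_jB_jP(j)^2\le CN^5\|P\|_{w^*}^2.$$
Thus $\|K\|_{w^*}\le N^C$. Taking $P=K$ in Equation 7.1 gives $\delta(c^{w^*},\Omega)\le N^Ce^{-A}$.

The weights $w^*$ may vanish near the ends of the window. They have more than $2p$ positive entries, so the filter changes continuously when a small positive constant is added to them. This completes the proof of Theorem 2. ∎

## 8 Conclusion

Turton and Oxby recommended weighting the residuals of the S-G filter. Theorem 1 shows that, with the weights of Equation 3.4, no other FIR design of the same length and degree can do better by more than $O(\log q)$ decibels in a stopband $[\Omega,\pi]$ of width at least $1/q$. (Constant weights suffice when the competing filter has gain at least $1/2$ at $\theta=\pi$.) By Theorem 2, the best attenuation in such a stopband, with or without the restriction to weighted fitting, is
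$$\frac{20}{\ln10}\,A+O\big(\log(2+A_0)\big)\ \text{ decibels}.$$

The constant $C$ has not been optimized, so these results describe the rate of attenuation and are not numerical guarantees for short filters. They concern the midpoint filter, and the only passband property compared is the degree of the polynomials preserved. Whether $\delta_{\rm SG}$ and $\delta_{\rm FIR}$ are always exactly equal is not settled here.
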